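# Prize-Collecting Set Multi-Covering With Several Submodular Price Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Porumbel proved that **Prize-Collecting Multi-Covering With Submodular Pricing** on $n$ elements has an integer LP optimum supported on a chain, and found it with $O(n^7)$ evaluations of the price function. He asked whether his approach extends to $m$ price functions, one per seller or bidder. We give such an extension, with a loss that is optimal as a function of $m$.

Let $D=\lfloor (m-1)/2\rfloor$. For arbitrary real submodular prices and integer demands below $W$, we find an integer solution with one chain per seller. Its objective value is at most the LP optimum, and it is an exact LP optimum after each demand is changed by at most $D$. The algorithm works in real arithmetic and succeeds with probability $1-\delta$. It makes $O(m^2n^2\log(2mnW/\delta))$ evaluations, whatever the size of the prices.

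For every $m\ge3$, the statement is false with $D-1$ in place of $D$. Moreover, for fixed $m\ge3$, reaching even the integer optimum while exceeding no demand by more than $D-1$ takes $2^{\Omega(n)}$ evaluations.

## 1 Introduction

Submodularity of a set function $f$ means that $f(S\cup T)+f(S\cap T)$ never exceeds $f(S)+f(T)$. When $f(S)$ is the price of a bundle $S$, this expresses economies of scale. In the problem studied by Porumbel [15], a customer needs $w_e$ copies of each of $n$ elements, buys bundles at submodular prices, and pays a penalty for each missing copy. Theorem 1 of [15] shows that the associated Linear Program (LP) is solved by a chain of bundles with integer multiplicities. The chain is found with $O(n^7)$ evaluations and $O(n^8)$ other operations.

That theorem assumes a single price function. The model with $m$ functions is program (4.2) of [15], where it is left open. For $m=2$, integrality follows from Edmonds' polymatroid intersection theorem [3], and for $m\ge3$ it fails. The closest positive result we know is Mizutani's integrality gap of $m/2$, which requires nondecreasing prices [14].

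We determine how much of Porumbel's theorem survives for each $m$, without assuming monotonicity. Let $D=\lfloor(m-1)/2\rfloor$.

- **Structure.** Integrality and the chain structure hold after moving each demand by at most $D$, and the objective value does not increase (Theorem 1). This bound does not depend on $n$ or on the demands. It is zero for $m\le2$.
- **Algorithm.** For fixed $m$, a Monte Carlo algorithm finds such a solution with $O(n^2\log(2nW))$ evaluations, where $W$ bounds the demands (Theorem 1). The count does not depend on the prices. For polynomially bounded demands, it equals Ene and Nguyen's recent bound for a single Submodular Function Minimization (SFM) [4].
- **Optimality.** For fixed $m\ge3$, the value $D$ cannot be lowered, either in the existence statement or for algorithms making subexponentially many evaluations (Theorem 2).

The new case is $m\ge3$. There the optimal solutions are fractional, and their positive entries may be very small. We show that a slight random change of the demands removes the small entries. A cutting-plane method can then solve the LP exactly in a number of steps that is independent of the prices.

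Section 2 sets up the model. Section 3 proves both theorems. Section 4 discusses consequences and earlier work, and Section 5 concludes.

## 2 Problem Formal Model

### 2.1 The Primal-Dual Programs and Two Applications

Let $E$ have $n$ elements, with demands $w\in\mathbb Z_+^E$ and penalties $x\in\mathbb R^E$. Seller $j\in\{1,\dots,m\}$ has a submodular price function $\bar f_j$ with $\bar f_j(\emptyset)=0$, given by an evaluation oracle. We write $z(S)=\sum_{e\in S}z_e$.

As in [15], we use the net prices $f_j(S)=\bar f_j(S)-x(S)$ and omit the constant $w^\top x$ from the objective. This gives

$$
\mathrm{LP}(w)=\min\Big\{\sum_{j,S}f_j(S)\pi^j_S\;:\;\sum_j\sum_{S\ni e}\pi^j_S\le w_e\ \ \forall e,\quad \pi\ge0\Big\}, \tag{2.1a}
$$

$$
\mathrm{LP}(w)=\max\big\{w^\top z\;:\;z(S)\le f_j(S)\ \ \forall j,S,\quad z\le0\big\}. \tag{2.1b}
$$

Here $S$ ranges over the nonempty subsets of $E$. The *value* of $\pi$ is its objective in (2.1a). The *coverage* of $e$ is the left side of its constraint. We denote the integer optimum of (2.1a) by $\mathrm{IP}(w)$.

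**Example 2.1.A.** A customer can buy bundles from $m$ competing suppliers. Any remaining copy of $e$ is bought on a spot market at price $x_e$.

**Example 2.1.B.** An auctioneer holds $w_e$ copies of each article and receives $m$ supermodular bid functions $-f_j$. The integer version of (2.1a) maximizes the revenue. This is model (4.2) of [15].

### 2.2 A Compact Convex Formulation

Given $v\in\mathbb R_+^E$, order the elements so that $v_{e_1}\ge\dots\ge v_{e_n}$. The *greedy vector* of a submodular function $f$ for this order is
$$s_{e_i}=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\}).$$
The Lovász extension is $\hat f(v)=s^\top v$. We use two classical facts [3, 13].

1. The number $\hat f(v)$ is the least price of a fractional family of bundles with coverage exactly $v$. It is attained by the chain of *level sets* $\{e:v_e\ge t\}$, $t>0$. The multiplicities are integers if $v$ is integer.
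2. For every $v'\ge0$ we have $s^\top v'\le\hat f(v')$. Equality holds if $v'$ is also nonincreasing in the chosen order.

Put $d=mn$. For demands $u\ge0$ and $y=(y^1,\dots,y^m)\in\mathbb R^d$, let $\sigma_e(y)=u_e-\sum_jy^j_e$ be the uncovered amount of $e$. By the first fact,

$$
\mathrm{LP}(u)=\min_{y\in Y}\Phi(y),\qquad \Phi(y)=\sum_j\hat f_j(y^j),\qquad Y=\{y:\ y\ge0,\ \sigma(y)\ge0\}. \tag{2.2}
$$

Let $\mathcal F$ consist of the affine forms $y^j_e$, $\sigma_e(y)$ and $y^j_e-y^j_{e'}$, with one form of the last kind for each seller and unordered pair. Then $N=|\mathcal F|\le2mn^2$. We call $y$ **separated** if, for each $\ell\in\mathcal F$, either $\ell(y)=0$ or $|\ell(y)|\ge1$.

## 3 The Proposed Solution Method

Arithmetic operations are on real numbers and include square roots and rounding.

**Theorem 1.** *Let $m\ge1$, $D=\lfloor(m-1)/2\rfloor$, $W=1+\max_e w_e$ and $0<\delta<1$. Put $\Lambda=\log(2mnW/\delta)$. A randomized algorithm returns, with probability at least $1-\delta$, an integer $\pi\ge0$ and demands $w'\in\mathbb Z_+^E$ such that:*

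1. *the bundles bought from each seller form a chain;*
2. *$\|w'-w\|_\infty\le D$, and $\pi$ is an optimal solution of (2.1a) for the demands $w'$;*
3. *the value of $\pi$ is at most $\mathrm{LP}(w)$.*

*It makes $O(m^2n^2\Lambda)$ evaluations and an expected $(mn\Lambda)^{4.5}\log^{O(1)}(2mn\Lambda)$ arithmetic operations.*

In particular, such a pair $(\pi,w')$ always exists. The proof has three parts. We perturb the demands (Section 3.1), solve the perturbed LP exactly (Section 3.2), and round (Section 3.3).

### 3.1 Most Demands Have a Separated Optimum

**Lemma 1.** *Let $L\ge n$, and let $\mathcal C\subset\mathbb Z_+^E$ be a product of $n$ intervals of $L$ integers each. For at least a fraction $1-n^2/L$ of the vectors $u\in\mathcal C$, problem (2.2) has a separated optimal solution.*

*Proof.* Write (2.1a) with equality constraints, using a slack column of cost zero for each element. All columns are $0/1$ vectors. Call a vector of column costs *generic* if:

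- each seller's costs satisfy the submodular inequality strictly on incomparable pairs of sets;
- no dual vector is tight on a linearly dependent set of columns.

There are generic costs arbitrarily close to the given ones. Indeed, subtracting a small multiple of $|S|^2$ gives the first condition, which is open. The second condition excludes only finitely many proper subspaces.

For generic costs, call a set of columns *admissible* if some feasible dual vector is tight on all of them. An admissible set is linearly independent, so it has at most $n$ columns. Its bundles from any one seller form a chain. Otherwise, two incomparable tight sets would force a violated dual constraint at their union or intersection.

By complementary slackness, a feasible primal solution is optimal exactly when its support is admissible. For each $u\ge0$ the optimum $\lambda(u)$ is unique, because all optima use only the independent columns that are tight at one fixed dual optimum.

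Take generic costs converging to the given costs. Pass to a subsequence on which the family of admissible sets is constant. Then $\lambda(u)$ is constant along the subsequence, so it is also optimal for the given costs.

Define $\Gamma(u)$ to be $u$ plus the sum of the columns in the support of $\lambda(u)$. By uniqueness, $\lambda(\Gamma(u))$ arises from $\lambda(u)$ by adding $1$ to each positive entry. Hence $\Gamma$ is injective, and all positive entries of $\lambda(\Gamma(u))$ exceed $1$.

The point $y$ corresponding to $\lambda(\Gamma(u))$ is separated. Indeed, since the bundles form chains, each form in $\mathcal F$ is, up to sign, a sum of some of these entries.

Finally, $\Gamma(u)-u\in\{0,\dots,n\}^E$. So at least $(L-n)^n$ points of $\mathcal C$ have their image in $\mathcal C$, and $(1-n/L)^n\ge1-n^2/L$. $\square$

### 3.2 Solving the LP Exactly

#### 3.2.1 Inscribed ellipsoids

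Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. For a full-dimensional polytope $P$, let $\nu(P)$ be the largest volume of an ellipsoid inside $P$. The next lemma adapts the method of inscribed ellipsoids [19] to cuts that miss the center. Its proof follows Khachiyan [9].

**Lemma 2.** *Let $\mathcal E=c+A\mathbb B\subseteq P$ have volume at least $0.99\,\nu(P)$.*

*(a) $P\subseteq c+3dA\mathbb B$.*

*(b) If the boundary of a halfspace $H$ meets $c+\frac14A\mathbb B$, then $\nu(P\cap H)\le0.98\,\nu(P)$.*

*Proof.* Suppose that an ellipsoid $\mathcal E'\subseteq P$ satisfies
$$\nu(P)^2<\tfrac{33}{32}\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E'. \tag{3.1}$$
Choose affine coordinates in which $\mathcal E=b+G\mathbb B$ and $\mathcal E'=-b+G^{-1}\mathbb B$, with $G$ positive and diagonal. Then $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E'=(\operatorname{vol}\mathbb B)^2$.

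The origin is interior to $P$, so each facet inequality can be written $g^\top p\le1$. It satisfies
$$\|g\|^2\le\|Gg\|\,\|G^{-1}g\|\le(1-g^\top b)(1+g^\top b).$$
Thus $P$ contains $(I+bb^\top)^{1/2}\mathbb B$. By convexity it also contains $\frac12(G+G^{-1})\mathbb B$. Comparing the volumes of these two ellipsoids with (3.1) gives
$$\|b\|^2<\tfrac1{32},\qquad \|G\|,\ \|G^{-1}\|\le\sqrt2. \tag{3.2}$$
For the second claim, note that a diagonal entry outside $[1/\sqrt2,\sqrt2]$ would give $\det(\frac12(G+G^{-1}))^2>9/8$.

(a) Take a largest ellipsoid $\mathcal E'$ in $P$, so that (3.1) holds. By John's theorem [8], $P\subseteq-b+dG^{-1}\mathbb B$. Every $p\in P$ therefore satisfies
$$\|G^{-1}(p-b)\|\le2\sqrt2\,\|b\|+2d\le3d.$$

(b) Suppose that $\mathcal E'\subseteq P\cap H$ has volume above $0.98\,\nu(P)$. Then (3.1) holds, since $0.99\cdot0.98>32/33$. If $a$ is the outer unit normal of $H$, then
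$$-a^\top b+\|G^{-1}a\|\le a^\top b+\tfrac14\|Ga\|.$$
Hence $2\|b\|\ge1/\sqrt2-\sqrt2/4$, that is, $\|b\|^2\ge1/32$. This contradicts (3.2). $\square$

#### 3.2.2 The cutting-plane algorithm

Fix demands $u$, and put
$$\varepsilon=\frac1{96d^3N},\qquad r_0=\frac{\varepsilon}{2m},\qquad T=\Big\lceil50d\ln\frac{\|u\|_\infty+2}{r_0}\Big\rceil.$$

The algorithm maintains a polytope $P$ and a set $Z\subseteq\mathcal F$. Initially $P=[-1,\|u\|_\infty+1]^d$ and $Z=\emptyset$. Let $\mathcal A$ be the affine space on which all forms of $Z$ vanish, and let $\Pi$ be the orthogonal projection onto $\mathcal A$. The algorithm repeats these steps.

1. Compute an ellipsoid $c+A\mathbb B\subseteq P$ of volume at least $0.99\,\nu(P)$.
2. Add to $Z$ every form $\ell$ with $|\ell(\Pi p)|<1$ for all $p\in c+3dA\mathbb B$. If $\mathcal A$ changes, update $\Pi$ and repeat this step.
3. Find $q\in c+\frac14A\mathbb B$ such that $y=\Pi q$ satisfies $|\ell(y)|\ge\varepsilon$ for all $\ell\notin Z$.
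4. If $y$ violates a constraint $\ell\ge0$ of $Y$, put $\psi=-\ell$. Otherwise compute the greedy vectors $s=(s^1,\dots,s^m)$ at $y$, and put $\psi(p)=s^\top p$.
5. If $\psi$ is constant on $\mathcal A$, return $y$. Otherwise replace $P$ by $P\cap\{p:\psi(\Pi p)\le\psi(y)\}$.

It aborts if $\mathcal A$ becomes empty or more than $T$ cuts are made.

**Lemma 3.** *If (2.2) has a separated optimum, the algorithm returns an exact optimum of (2.2). In all cases it uses $O(dT)$ evaluations and an expected $T^{4.5}\log^{O(1)}T$ operations.*

*Proof.* **Step 3 is possible.** Take $q=c+A\zeta$, where the coordinates of $\zeta$ are independent and uniform in $\{i/(8dN):1\le i\le2N\}$. Then $\|\zeta\|\le1/4$. For $\ell\notin Z$, write $\ell(\Pi q)=\alpha+g^\top\zeta$. After Step 2 we have $|\alpha|+3d\|g\|\ge1$.

If $\|g\|<1/(6d)$, then $|\alpha|>1/2$, so $|\ell(\Pi q)|\ge\varepsilon$ for every $\zeta$. Otherwise some coordinate has $|g_i|\ge1/(6d^2)$. With the other coordinates fixed, the $2N$ choices of $\zeta_i$ give values at least $2\varepsilon$ apart. At most one of them lies in $(-\varepsilon,\varepsilon)$.

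By the union bound, a trial succeeds with probability at least $1/2$. We repeat until one does. The trials use no evaluations.

**The invariant.** Let $y^*$ be a separated optimum. We show that at all times
$$y^*\in\mathcal A,\qquad y^*+r_0\mathbb B\subseteq P. \tag{3.3}$$
This holds initially. By Lemma 2(a), a form added in Step 2 satisfies $|\ell(y^*)|<1$. Since $y^*$ is separated, $\ell(y^*)=0$.

Now consider a cut and a point $p\in y^*+r_0\mathbb B$. The vector $v=\Pi p-y^*$ is parallel to $\mathcal A$ and has norm at most $r_0$. Each form in $\mathcal F$ has a gradient of norm at most $2m$. So translation by $\pm v$ changes each form by at most $\varepsilon$, and it leaves the forms in $Z$ unchanged.

If $y$ violates $\ell\ge0$, then $\ell(y)\le-\varepsilon\le\ell(\Pi p)$. The cut therefore keeps $p$.

If $y\in Y$, consider the point $y-v$. Forms that vanish at $y$ belong to $Z$, so they also vanish at $y-v$. No other form can take opposite signs at the two points. Thus $y-v$ lies in $Y$ and is sorted by the orders used to compute $s$. It follows that
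$$s^\top(y-v)=\Phi(y-v)\ge\Phi(y^*)\ge s^\top y^*. \tag{3.4}$$
Rearranging gives $s^\top\Pi p\le s^\top y$, so the cut again keeps $p$. This proves (3.3).

**Termination.** The boundary of each cut passes through $q$. By Lemma 2(b), each cut multiplies $\nu(P)$ by at most $0.98<e^{-1/50}$. By (3.3), there are at most $T$ cuts, so the algorithm returns some $y$.

This $y$ is feasible. A violated form would have $\ell(y)<0\le\ell(y^*)$, so it would not be constant on $\mathcal A$. Hence $\Phi(y)=s^\top y=s^\top y^*\le\Phi(y^*)$, and $y$ is optimal.

**Cost.** An iteration uses at most $d$ evaluations. For Step 1 we use the algorithm of Khachiyan and Todd [10]. Given $k$ inequalities and concentric inner and outer balls with radius ratio $R$, it finds the required ellipsoid in $k^{3.5}\log^{O(1)}(kR)$ operations.

Here $k=O(T)$ and $R=O(d)$. To see the latter, map the previous ellipsoid to $\mathbb B$. The cut leaves an explicit ball of radius $3/8$ inside $\mathbb B$, and Lemma 2(a) gives the outer ball.

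A pass of Step 2 costs $O(d^3)$, and $\mathcal A$ changes at most $d+1$ times. The other steps cost an expected $O(d^3)$ per iteration. $\square$

### 3.3 Rounding, and the Proof of Theorem 1

Put $L=\lceil n^2/\delta\rceil$ and $K=4mnL$. Draw $\xi$ uniformly from $\{L+1,\dots,2L\}^E$, and run the algorithm on $u=Kw+\xi$. Then $T=O(d\Lambda)$. By Lemmas 1 and 3, we obtain an optimum with probability at least $1-\delta$. Assume that this happens.

Dividing by $K$ gives an optimum $y$, with uncovered amounts $\sigma$, for the demands $w_e+\eta_e$, where
$$\eta/2<\eta_e\le\eta:=\frac1{2mn}.$$
Let $z$ be a dual optimum for these demands. It is used only in the analysis. By complementary slackness, each level set $S$ of $y^j$ has $z(S)=f_j(S)$. Also, $z$ vanishes outside $E_0=\{e:\sigma_e=0\}$.

Let $t,t'$ be independent and uniform in $(0,1)$. Let $\theta_1,\dots,\theta_m$ be the first $m$ terms of the sequence
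$$t,\ 1-t,\ t',\ 1-t',\ t',\ 1-t',\ \dots$$
Then $\lfloor m/2\rfloor\le\sum_j\theta_j\le\lceil m/2\rceil=D+1$. Define
$$\tilde y^j_e=\lfloor y^j_e+\theta_j\rfloor,\qquad \tilde w_e=\sum_j\tilde y^j_e.$$

Let $\pi^j$ be the chain of level sets of $\tilde y^j$, with its integer multiplicities. Every such set is a level set of $y^j$, so it is tight for $z$. Therefore
$$\text{the value of }\pi\text{ is }z^\top\tilde w. \tag{3.5}$$

Let $\phi^j_e$ be the fractional part of $y^j_e+\theta_j$. It is uniformly distributed in $[0,1)$, and
$$\tilde w_e-w_e=\eta_e-\sigma_e+\sum_j\theta_j-\sum_j\phi^j_e. \tag{3.6}$$
The left side is an integer. So it is at most $D+1$ for every $e$, and at least $-D$ for $e\in E_0$.

Call an outcome *good* if $\tilde w_e\le w_e+D$ for all $e$. By (3.6), a failure at $e$ requires $\phi^j_e\le\eta$ for every $j$. We claim that, with positive probability, the outcome is good and has value at most $z^\top w$.

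*Case $m\le2$.* The outcome is good with probability at least $1-n\eta>0$. Since $D=0$, a good outcome has $\tilde w=w$ on $E_0$. Its value is $z^\top w$ by (3.5).

*Case $m\ge3$.* The variables $\phi^1_e$ and $\phi^3_e$ are independent. So the outcome is bad with probability at most $n\eta^2<1$. For $e\in E_0$ we have $\mathbb E[\tilde w_e-w_e]=\eta_e$, and hence
$$\mathbb E\big[(\tilde w_e-w_e)\mathbf 1_{\rm good}\big]\ge\eta/2-(D+1)n\eta^2\ge0.$$
Multiply by $z_e\le0$ and sum over $E_0$. This gives $\mathbb E[z^\top(\tilde w-w)\mid\text{good}]\le0$, which proves the claim.

The outcome is constant on each of $O(d^2)$ open rectangles of pairs $(t,t')$. The algorithm examines them all and returns a good outcome of least value. Each value equals $s^\top\tilde y$, where $s$ consists of the greedy vectors at $y$. The search thus costs $O(d^3)$ operations and no new evaluations.

The returned value is at most $z^\top w$, which is at most $\mathrm{LP}(w)$ by weak duality. This proves items 1 and 3.

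For item 2, set $w'_e=\tilde w_e$ on $E_0$ and $w'_e=\max(\tilde w_e,w_e)$ elsewhere. Then $\|w'-w\|_\infty\le D$, and $\pi$ is feasible for $w'$. Its value is $z^\top w'$, so the feasible dual vector $z$ certifies that it is optimal. $\square$

### 3.4 The Deviation Cannot Be Reduced

Call an integer $\pi\ge0$ *narrow* if it covers each $e$ at most $w_e+D-1$ times.

**Theorem 2.** *Fix $m\ge3$. There is a constant $c_m>0$ such that the following hold for infinitely many $n$, even with nondecreasing prices $\bar f_j$ and demands in $\{1,\dots,m-1\}$.*

*(a) In some instance, every narrow solution has value greater than $\mathrm{LP}(w)$.*

*(b) Suppose that a randomized algorithm finds, on every instance and with probability at least $1/2$, a narrow solution of value at most $\mathrm{IP}(w)$. Then it makes at least $2^{c_mn}$ evaluations in the worst case.*

*Proof.* **The instance.** Put
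$$Q=2m,\qquad\kappa=\frac1{mQ},\qquad M=\frac{2mQ^{m-1}}{\kappa}.$$
For $0\le t<Q$, let $\rho_t=(t+1/m)/Q$. These numbers lie in $[\kappa,1-\kappa]$.

A *type* is a vector $a\in\{0,\dots,Q-1\}^m$ with $\sum_ja_j\equiv-1\pmod Q$. Its demand $w_a=\sum_j\rho_{a_j}$ is an integer between $1$ and $m-1$. The ground set has $R$ elements of each type, where $R$ is a large multiple of $m$. Thus $n=RQ^{m-1}$.

Let $C_{j,t}$ be the class of elements with $a_j=t$. It has size $p=n/Q$, and $\rho_tp$ is an integer. For $S\subseteq C_{j,t}$ define
$$\varphi_t(S)=\min(|S|,\rho_tp)-\rho_t|S|\ \ge\ \kappa\min(|S|,p-|S|). \tag{3.7}$$
The net prices are the submodular functions
$$f_j(S)=M\sum_t\varphi_t(S\cap C_{j,t})-|S|.$$
With penalties $x_e=M+1$, the prices $\bar f_j$ are nondecreasing. Buying each $C_{j,t}$ from seller $j$ with multiplicity $\rho_t$ shows that $\mathrm{LP}(w)\le-w(E)$.

**An averaging bound.** Let $h_j(t)$ be integers, and put $G(a)=\sum_jh_j(a_j)-w_a$. We claim that
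$$G(a)\le D-1\text{ for all types }a\quad\Longrightarrow\quad\operatorname{mean}G\le-\tfrac14. \tag{3.8}$$

Write $g_j(t)=h_j(t)-\rho_t$, so that $G(a)=\sum_jg_j(a_j)$. The $Q$ numbers $\max g_j-g_j(t)$ are distinct nonnegative multiples of $1/Q$. Hence
$$\max g_j\ge\operatorname{mean}g_j+\frac{Q-1}{2Q}.$$
Fix $a_1,\dots,a_{m-2}$ at maximizers of $g_1,\dots,g_{m-2}$, and choose $a_{m-1}$ uniformly. The coordinate $a_m$ that completes the type is then uniform too. Averaging gives
$$D-1\ge\operatorname{mean}G+(m-2)\frac{Q-1}{2Q}.$$
Since $D-1\le(m-3)/2$ and $Q=2m$, this proves (3.8).

**Part (a).** Take a narrow solution, with coverage $\tilde w$. For each bundle $S$ bought from seller $j$ and each $t$, mark the smaller of the sets $C_{j,t}\cap S$ and $C_{j,t}\setminus S$, breaking ties arbitrarily. Let $b$ be the number of elements that are marked at least once. By (3.7), the value is at least $M\kappa b-\tilde w(E)$.

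If $b\ge R$, the value is at least $2mn-w(E)-(D-1)n\ge-w(E)+n$.

Suppose that $b<R$, so that every type has an unmarked element. Seller $j$ covers all unmarked elements of $C_{j,t}$ the same number $h_j(t)\ge0$ of times. An unmarked element $e$ of type $a$ thus has $\tilde w_e-w_e=G(a)$, and (3.8) applies. A marked element has $\tilde w_e-w_e\le D-1\le G(a)+2m$, because $G(a)\ge-m$. Therefore
$$\tilde w(E)\le w(E)-n/4+2mb.$$
Since $M\kappa\ge2m$, both cases show that
$$\text{every narrow solution has value at least }-w(E)+n/4. \tag{3.9}$$

**Part (b).** We hide a cheap integer solution. Independently for each element $e$ of type $a$, choose a set of exactly $w_a$ sellers that contains each $j$ with probability $\rho_{a_j}$. This is possible because $\{v\in[0,1]^m:\sum_jv_j=w_a\}$ has integer vertices. Let $X_j$ be the set of elements that chose $j$.

Put $\tau=1/(16mM)$. Define $f'_j$ like $f_j$, with $\varphi_t$ replaced by
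$$\varphi'_{j,t}(S)=\min\Big(\rho_tp,\ |S\setminus X_j|+\min\big(|S\cap X_j|,(\rho_t^2+\tau)p\big)\Big)-\rho_t|S|.$$
Truncating a nondecreasing submodular function keeps it nondecreasing and submodular. So these functions also define a valid instance with nondecreasing prices.

Let $\beta=e^{-2\tau^2p}$. By Hoeffding's inequality, with probability at least $1-mQ\beta$ we have $|X_j\cap C_{j,t}|\ge(\rho_t-\tau)p$ for all $j,t$. In that event $\varphi'_{j,t}(X_j\cap C_{j,t})\le2\tau p$. Buying $X_j$ once from each seller $j$ covers exactly $w$. The integer optimum under $f'$ is therefore at most
$$-w(E)+2\tau Mmn=-w(E)+n/8. \tag{3.10}$$

Next fix $S\subseteq C_{j,t}$ and a subset $S'\subseteq S$ of size $\min(|S|,\rho_tp)$. If $\varphi'_{j,t}(S)\ne\varphi_t(S)$, then $(\rho_t^2+\tau)p+|S'\setminus X_j|<|S'|$. Equivalently, $|S'\cap X_j|>(\rho_t^2+\tau)p$. The mean of $|S'\cap X_j|$ is at most $\rho_t^2p$, so this has probability at most $\beta$. Hence $f_j$ and $f'_j$ differ on any fixed bundle with probability at most $Q\beta$.

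Fix the random bits of an algorithm that makes at most $k$ evaluations, and run it on $f$. If its output is narrow, it contains at most $2mn$ bundles. Outside an event of probability $(k+2mn+m)Q\beta$, the following hold:

- the bound (3.10) is valid;
- the run on $f'$ is identical to the run on $f$;
- the output, if narrow, has the same value under $f'$ as under $f$.

By (3.9), the algorithm then fails on $f'$. Averaging over its random bits, success with probability $1/2$ requires $(k+2mn+m)Q\beta\ge1/2$. Since $\tau$ and $Q$ depend only on $m$, and $p=n/Q$, we get $k\ge2^{c_mn}$ for large $n$. $\square$

## 4 Related Problems and Ideas

### 4.1 One Seller and Many Sellers

For $m=1$, formula (3.2) of [15] reduces the problem to minimizing $f_1$ over the subsets of each level set of $w$. Replace the distinct demands by their ranks, which leaves these level sets unchanged. The level sets of an integer optimum for the ranks are the required minimizers. Theorem 1 thus solves the original problem with $O(n^2\log(2n/\delta))$ evaluations, for any demands. For this case, methods based on [4] use fewer arithmetic operations than ours.

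When $m$ is much larger than $\log n$, the bound $D$ in Theorem 1 can be replaced by $2\Delta$, where $\Delta=\lceil\sqrt{(m/2)\ln(4n)}\rceil$. Raise every demand by $\Delta$, and round with independent thresholds $\theta_j$. By Hoeffding's inequality, with probability at least $1/2$ rounding changes every coverage by less than $\Delta$. Repeat until this occurs. Then $\tilde w_e\le w_e+2\Delta$ for all $e$, and $\tilde w_e\ge w_e$ on $E_0$. Equation (3.5) finishes the argument as before.

### 4.2 Submodular Cost Allocation

With unit demands that must all be covered, our model becomes **Submodular Cost Allocation**. For general nonnegative prices and three sellers, no finite approximation factor is possible unless P = NP [5]. For nondecreasing prices, Mizutani [14] proves the tight gap $m/2$, and also gives applications to the dual of weighted $m$-polymatroid intersection. The same constant appears in Lovász's theorem on covers of $m$-partite hypergraphs [12], which is the source of the idea of rounding with thresholds of fixed sum.

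That idea gives a gap that tends to $1$ as the demands grow, even with penalties.

**Proposition 1.** *Let $m\ge2$. Suppose that all $\bar f_j$ are nondecreasing, $x\ge0$, and all demands are at least $r\ge1$. Then*
$$w^\top x+\mathrm{IP}(w)\le\Big(1+\frac{m-2}{2r}\Big)\big(w^\top x+\mathrm{LP}(w)\big).$$

*Proof.* Let $\mu$ be the stated factor, and let $(y,\sigma)$ be an LP optimum. Choose uniform thresholds $\theta_j$ with sum $m/2$. For this, use pairs $(t,1-t)$ and, if $m$ is odd, one triple
$$t,\qquad(t+\tfrac12)\bmod1,\qquad1-(2t\bmod1).$$
Buy the level sets of $\tilde y^j=\lfloor\mu y^j+\theta_j\rfloor$. This vector is sorted like $y^j$ and has mean $\mu y^j$. Its expected price under $\bar f_j$ is therefore $\mu$ times that of $y^j$.

Let $\phi^j_e$ be the fractional part of $\mu y^j_e+\theta_j$. The shortfall at $e$ is the integer
$$\mu\sigma_e-(\mu-1)w_e-\frac m2+\sum_j\phi^j_e\ \le\ \mu\sigma_e+\phi^1_e.$$
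Its positive part is at most $\lfloor\mu\sigma_e+\phi^1_e\rfloor$, which has mean $\mu\sigma_e$. Finally, delete surplus copies from the bundles. This raises no price. $\square$

### 4.3 Cutting Planes and Oracle Bounds

General cutting-plane methods solve (2.2) approximately, at a cost logarithmic in the ratio between the price range and the error [11]. For that task, the decomposable method of [2] has a better dependence on $m$ than ours. Exact methods whose oracle bounds are independent of the right-hand side [1] can be applied to (2.1b), but each separation call then solves $m$ SFM problems.

Deducing an equation from a thin direction is an idea used by Jiang [7]. Keeping one cutting-plane run alive while such equations accumulate is central to Ene and Nguyen [4]. The first work relies on a lattice structure of the minimizers, and the second on their being sets. In our setting, Lemma 1 supplies the needed separation, and (3.4) protects a ball whose radius is independent of the prices.

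Lemma 1 is related to the smoothed analysis of LP termination [16], and its injection resembles Ta-Shma's proof of the isolation lemma [18]. The hidden-set functions in Theorem 2(b) are adapted from [6, 17].

## 5 Conclusions

Porumbel's theorem extends to any number $m$ of submodular price functions if each demand may move by $\lfloor(m-1)/2\rfloor$. For fixed $m\ge3$, this tolerance is an exact threshold. With it, a randomized algorithm needs $O(n^2\log(2nW))$ evaluations. With one unit less, exponentially many are necessary. Our algorithm is Monte Carlo and its cost depends on $\log W$. We do not know whether either restriction can be removed while keeping a nearly quadratic number of evaluations.
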